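# A SHORT PROOF OF THE INDEX THEOREM FOR ARM-ACQUIRING BANDITS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Whittle's theorem that, for bounded rewards discounted in discrete time, the Gittins index policy remains optimal when new projects arrive in independent, identically distributed batches. A pair of equations for the index is solved by monotone iteration. One identity, (11), then yields both optimality and Whittle's formula for the maximal reward.

*Key words and phrases.* Arm-acquiring bandit, branching bandit, Gittins index, dynamic programming.

**1. Introduction.** Several projects compete for the attention of one worker. The project chosen in a given period pays a reward and makes a Markov transition, while the others stand still. The aim is to maximise the expected sum of discounted rewards. For a fixed set of projects, the *closed* case, Gittins and Jones (1974) showed that one can assign a number, the index, to each project state, and that it is optimal always to choose a project of greatest index.

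In the *open* case fresh projects keep arriving. This version was studied by Nash (1973). Whittle (1981) proved that the index rule is still optimal, and expressed the maximal reward in terms of the rewards obtainable from single projects. The difficulty is that a single project soon has company, so the problem which defines the index is as hard as the one which the index is meant to solve. Whittle's route is to study a class of "write-off" policies, evaluate a first-passage time for the associated random walk, and build up the index policy by policy improvement and a downward induction on a retirement reward. Only then can he check the dynamic programming equation.

Other proofs have followed. Varaiya, Walrand and Buyukkoc (1985) use interchange arguments, and Bertsimas and Niño-Mora (1996) use conservation laws and linear programming duality. Weiss (1988) extends the theorem to branching projects, and Wu and Zhou (2013) to uncountably many states. The simplest proofs known to us are those of Weber (1992) and Tsitsiklis (1994), both framed first for the closed case. Weber combines the solution of the one-project problem with a pathwise comparison of "prevailing charges"; in the open case the first of these steps meets the difficulty just described. Tsitsiklis shows by an interchange that one state deserves top priority, eliminates that state, and applies induction. This requires finitely many states and a passage to semi-Markov projects, and it gives a priority order without the formula for the reward.

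The proof given here consists of Lemma 2 and the calculation in Theorem 1, together with the usual verification principle. It uses no interchange, no stopping problem, no induction over states and no evaluation of any particular policy. We write down two equations involving only the one-step data, and observe that they are monotone and so have a solution. From this solution we form a function whose excess over each option in the dynamic programming equation is visibly nonnegative, and is zero just for options of greatest index. The argument is no longer for branching projects on a Borel state space, so we give it in that form.

Several ingredients are borrowed. The retirement option, the product form of the reward and the plan of verifying it are due to Whittle (1980, 1981), and (11) is the counterpart of Lemma 4 of the later paper. Keller and Oldale (2003) apply his method to branching search. Our two equations are a distributional form of the reservation price of Weitzman (1979) and the capped value of Kleinberg, Waggoner and Weyl (2016). Zhang (2026) defines these quantities on a search tree by working back from the leaves, and then argues in Weber's manner. Scully and Terenin (2025) use such values in a dynamic programming proof for the closed case, and suggest in their Section 4.5 that a similar proof should exist for branching projects. Ours is a proof of that kind for bounded discounted rewards; we do not treat their undiscounted model. The contribution is the observation that the equations can be solved outright, though there are no leaves to start from, and that nothing more about the index is then needed.

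**2. Formulation.** We keep to Whittle's notation where possible. Project states lie in a set $X$. He takes $X$ finite, and the reader may do the same. More generally $X$ may be a standard Borel space, all functions, transition laws and policies being then understood to be jointly measurable in their arguments.

The state $n$ of the process is a finite collection of projects, of which $n(x)$ are in state $x$. Let $U(n)$ be the set of states present, and let $e(x)$ denote a single project in state $x$. Operation of a project in state $u\in U(n)$ earns an expected reward $R(u)$ and causes the transition

$$n\ \longrightarrow\ n-e(u)+D. \tag{1}$$

Here $D$ is a random finite collection of projects whose law, given the past, depends only on $u$. Rewards are discounted by a factor $\beta$ per period, and we assume throughout that

$$0\le\beta<1,\qquad |R(u)|\le(1-\beta)K \tag{2}$$

for some finite $K$. Policies may be randomised and may depend on the whole history.

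The arm-acquiring bandit is the case

$$D=e(u')+W, \tag{3}$$

where $u'$ is the next state of the project operated, and the batch $W$ of arrivals has a fixed law and is independent of $u'$ and of the past. Whittle also allows the worker to be idle. We represent this option by a project in a special state $o$, with $R(o)=0$ and $D=e(o)+W$, and list it in $n$ like any other project.

The one-step operator of the problem is

$$L_uV(n)=R(u)+\beta E[V(n-e(u)+D)\mid u]. \tag{4}$$

For a function $z:X\to[0,1]$ put

$$z^n=\prod_{x\in U(n)}z(x)^{n(x)},\qquad G_u(z)=\beta E[z^D\mid u], \tag{5}$$

an empty product being 1. The generating function $G_u$ is nondecreasing in $z$ and takes values in $[0,\beta]$.

**3. Retirement and the index.** In the *$M$-process* one may at any time stop for good and collect a lump sum $M$, and one must do so if no project remains. Let $F(n,M)$ be the supremum of the expected discounted reward from $n$, and write $\phi(x,M)=F(e(x),M)$. The *Gittins index* of $x$ is

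$$M(x)=\inf\{m:\phi(x,m)=m\}. \tag{6}$$

We assign the index $M$ to the action of retiring. An *index policy* is one which always takes an available action of greatest index, ties being broken in any way. The *continuing process*, in which retirement is forbidden, will be recovered by taking $M$ small.

We need the following standard principle (cf. Blackwell (1965)).

LEMMA 1. *Let $V$ be a bounded function of $n$. Define the slack of retirement to be $V(n)-M$, and that of operating $u$ to be $V(n)-L_uV(n)$. Then the expected reward of any policy started from $n$ is*

$$V(n)-E\sum_{t\ge0}\beta^t\Delta_t,$$

*where $\Delta_t$ is the slack of the action taken at time $t$, and is zero after retirement.*

PROOF. Let $V_t$ be the value of $V$ at the state at time $t$, and let $R_t$ be the reward then received, both being zero after the period of retirement. Then $E\Delta_t=E(V_t-R_t-\beta V_{t+1})$. Multiply by $\beta^t$ and sum. □

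**4. The index equations.** In the next lemma $a(u)$ will turn out to be the index of $u$, and $z_m(u)$ the slope of $\phi(u,m)$ in $m$. Neither interpretation is used in the proof, which imitates the iteration for the extinction probability of a branching process.

LEMMA 2. *There exist numbers $a(u)\le K$ and functions $z_m:X\to[0,1]$, nondecreasing in the real parameter $m$, such that for every $u$*

$$\int_{a(u)}^K[1-G_u(z_m)]\,dm=(1-\beta)K-R(u), \tag{7}$$

$$z_m(u)=\begin{cases}1,& m\ge a(u),\\ G_u(z_m),& m<a(u).\end{cases} \tag{8}$$

PROOF. Take any family $z=\{z_m\}$ with values in $[0,1]$, nondecreasing in $m$. Equation (7) determines a unique $a(u)\le K$, since its integrand lies in $[1-\beta,1]$ and its right side is nonnegative. The right side of (8) then defines a new family $Tz$ of the same kind.

The map $T$ preserves order. Indeed, lowering $z$ lowers $G_u(z_m)$, hence raises $a(u)$, and both changes lower $Tz$. Starting from $z^{(0)}\equiv1$, the iterates $z^{(k+1)}=Tz^{(k)}$ therefore decrease to a limit $z$, and the corresponding $a^{(k)}$ increase to a limit $a\le K$.

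Since $D$ is finite, bounded convergence gives $G_u(z^{(k)}_m)\to G_u(z_m)$, and then gives (7). If $m\ge a(u)$ then $m\ge a^{(k)}(u)$ for all $k$, while if $m<a(u)$ then $m<a^{(k)}(u)$ for all large $k$. So (8) also holds in the limit. □

For uncountable $X$, note that $T$ preserves measurability, because $a(u)\le b$ exactly when $\int_b^K[1-G_u(z_m)]\,dm\le(1-\beta)K-R(u)$.

**5. Optimality of index policies.**

THEOREM 1. *Assume* (1) *and* (2), *and let $(a,z)$ be any pair with the properties stated in Lemma 2. Then $a(x)$ is the Gittins index $M(x)$. For every $n$ and every real $M$, each index policy is optimal in the $M$-process, and*

$$F(n,M)=K-\int_M^K z_m^n\,dm=K-\int_M^K\prod_{x\in U(n)}\left[\frac{\partial\phi(x,m)}{\partial m}\right]^{n(x)}dm. \tag{9}$$

PROOF. Let $V(n)$ be the middle expression in (9). For $m\ge K$ we have $z_m\equiv1$ and $G_u(z_m)=\beta$, so an increase in $K$ affects neither $V$ nor the truth of (7). We may therefore suppose that $K\ge M$. Then $M\le V\le K$, and the slack of retirement is

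$$V(n)-M=\int_M^K(1-z_m^n)\,dm. \tag{10}$$

Now let $u\in U(n)$, and let $r=n-e(u)$ be the remaining projects. Since $z^{r+D}=z^rz^D$,

$$L_uV(n)=R(u)+\beta K-\int_M^K z_m^r\,G_u(z_m)\,dm,$$

and so

$$V(n)-L_uV(n)=(1-\beta)K-R(u)-\int_M^K z_m^r\,[z_m(u)-G_u(z_m)]\,dm.$$

By (8) the last bracket is zero for $m<a(u)$, and is $1-G_u(z_m)$ otherwise. Substituting for $(1-\beta)K-R(u)$ from (7), we obtain

$$V(n)-L_uV(n)=\int_{a(u)}^K[1-G_u(z_m)]\,\bigl[1-\mathbf 1_{\{m\ge M\}}\,z_m^r\bigr]\,dm. \tag{11}$$

The slacks (10) and (11) are plainly nonnegative. Moreover $G_u\le\beta<1$, so by (8) we have $z_m(x)=1$ exactly when $m\ge a(x)$. Hence (10) vanishes exactly when $M\ge a(x)$ for all $x\in U(n)$. Likewise (11) vanishes exactly when $a(u)\ge M$ and $a(u)\ge a(x)$ for all $x\in U(n)$.

By Lemma 1 no policy earns more than $V(n)$, and a policy earns just this amount if it always chooses the greatest among $M$ and the available $a(x)$. Thus $F=V$, and every such policy is optimal.

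Finally take $n=e(x)$. By (10), $\phi(x,M)=M$ exactly when $M\ge a(x)$, so that $a(x)=M(x)$. Also $\partial\phi(x,m)/\partial m=z_m(x)$ for almost all $m$, which gives the last expression in (9). □

For the continuing process, let $\Phi(n)$ be the maximal reward obtainable from the projects $n$ together with the option of idleness.

COROLLARY. *In the continuing process with idleness allowed, it is optimal always to operate a project of greatest index, idleness being counted as a project. Moreover $M(o)=\Phi(0)$, and*

$$F(n+e(o),M)=F\bigl(n,\max\{M,\Phi(0)\}\bigr),\qquad \Phi(n)=F(n,\Phi(0)). \tag{12}$$

PROOF. Take $M<M(o)$. Since $o$ is always present, an index policy never retires. It is optimal among all policies, hence among those which never retire, and so $\Phi(n)=F(n+e(o),M)$.

For $m<M(o)$ equation (8) gives $z_m(o)=G_o(z_m)\le\beta z_m(o)$. Thus $z_m(o)=\mathbf 1_{\{m\ge M(o)\}}$. Inserting this in (9) gives (12) with $M(o)$ in place of $\Phi(0)$, and the case $n=0$ shows that these two numbers agree. □

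Theorem 1 and its corollary contain Theorem 3 and formula (14) of Whittle (1981). He does not list idleness in $n$. By (12) this makes no difference to the reward for $M\ge\Phi(0)$, and below that level the reward with idleness is constant. If idleness is admitted also in the one-project problem of (6), then (12) shows that indices below $\Phi(0)$ are raised to $\Phi(0)$ and the others are unchanged. The rule is the same, it being understood that idleness is preferred to a project whose index has been so raised.

**6. The one-project rewards.** The proof of the index theorem is now complete. Whittle's Theorem 2 makes two further assertions, which for him are steps towards optimality. Here they are consequences. The second shows that the index computed from his recursion is the same as (6).

THEOREM 2. *Suppose that $X$ is finite and that* (2) *and* (3) *hold.*

(i) *$F(n,M)$ is nondecreasing, convex and piecewise linear in $M$.*

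(ii) *Among families $\psi(x,M)$ which are nondecreasing and convex in $M$ and equal to $M$ for $M\ge K$, the family $\phi$ is the unique solution of*

$$\psi(u,M)=\max\Bigl\{M,\ R(u)+\bar\psi(u,M)\zeta(M)+\int_{(M,\infty)}\bar\psi(u,m)\,d\zeta(m)\Bigr\}. \tag{13}$$

*Here $\bar\psi(u,m)=E[\psi(u',m)\mid u]$ and $\zeta(m)=\beta E\,y_m^W$, where $y_m(x)$ is the right derivative of $\psi(x,m)$ in $m$.*

PROOF. (i) The integrand $z_m^n$ in (9) is nonnegative and nondecreasing in $m$, which gives the first two properties. For the third, suppose that no index lies in the interval $(l,m]$, and put $d=\sup_n|z_m^n-z_l^n|$. If all indices in $n$ are at most $l$, both products equal 1. Otherwise $n=r+e(u)$ with $M(u)>m$, and (8) gives

$$z_m^n-z_l^n=\beta E[z_m^{r+D}-z_l^{r+D}\mid u].$$

Hence $d\le\beta d$, and $d=0$. So $z_m$ is a right-continuous step function of $m$ which jumps only at the finitely many indices.

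(ii) By independence, $G_u(y_m)=\zeta(m)E[y_m(u')\mid u]$. Since $\zeta(m)=\beta$ for $m\ge K$, integration by parts turns the second entry of the maximum in (13) into

$$h(M)=R(u)+\beta K-\int_M^KG_u(y_m)\,dm.$$

Now

$$M-h(M)=(1-\beta)K-R(u)-\int_M^K[1-G_u(y_m)]\,dm.$$

This increases strictly with $M$, and vanishes at the point $a(u)\le K$ which (7) assigns to $y$. The right side of (13) therefore equals $K$ at $M=K$ and has right derivative $(Ty)_M(u)$. So (13) says precisely that $y=Ty$.

By (9) and the proof of (i), the right derivative of $\phi$ is $z$, and $z=Tz$. Hence $\phi$ is a solution. Conversely, if $y=Ty$ then Theorem 1 applies to $y$, and gives $\phi(x,M)=K-\int_M^Ky_m(x)\,dm=\psi(x,M)$. □

**7. An example.** Since any solution of (7) and (8) of the kind described in Lemma 2 yields the index, the equations can also be used for calculation. Suppose that the initial projects are "ordinary" ones which evolve as in (3) and remain ordinary, and that every arrival is an *urgent job*. An urgent job in state $j\ge1$ pays the greatest permitted reward $(1-\beta)K$ and moves to state $j-1$, disappearing when it reaches 0. Let $A$ be the probability generating function of the total urgent work arriving in one period.

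By (7) every urgent job has index $K$. For $m<K$ put $\zeta=\beta E z_m^W$. Then (8) gives $z_m(j)=\zeta^j$, so that

$$\zeta=\beta A(\zeta).$$

This is the equation which Whittle obtains from a random walk. It has just one root in $[0,1]$, because $\beta A(\zeta)-\zeta$ is convex, nonnegative at 0 and negative at 1. So $\zeta$ does not depend on $m$, and $\zeta\le\beta$.

For an ordinary state $u$ and $m<K$ we now have $G_u(z_m)=\zeta E[z_m(u')\mid u]$, while the right side of (7) can be written

$$(1-\zeta)K-[R(u)+(\beta-\zeta)K].$$

Thus (7) and (8) become the equations of a closed process with discount factor $\zeta$, in which a constant has been added to every reward. Such a constant shifts all indices equally. *Ordinary projects are therefore ranked as if there were no arrivals and the discount factor were $\zeta$.*

For instance, let $(1-\beta)K\ge1$, and compare a project which pays 0 once and 1 thereafter with one which always pays $s$, where $0<s<1$. The first has the greater index just when $s<\zeta$. If $\zeta<s<\beta$, the arrivals reverse the order which would hold without them.
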